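\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newdefinition{remark}{Remark}

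\begin{document}

\begin{frontmatter}

\title{A Sharp Threshold for Cumulant Conditions to Imply Mixing and Physical Dependence up to Added Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $C_k$ be the sum of the absolute cumulants of order $k$ of a stationary time series. If $C_k\le A^k k!$ for all $k$, then adding independent band-limited noise, of a suitable shape and a sufficiently large scale, yields a strongly mixing series that has a causal representation with summable physical dependence measure. The growth rate is sharp. For any $1\le\omega_k\to\infty$, there is a binary series of zero entropy with $C_k\le\omega_k^k k!$, and no added i.i.d.\ noise makes it strongly mixing or a Bernoulli shift. The noise cannot be omitted either: there is a finite-valued series with $C_k\le A^k k!$ that is neither strongly mixing nor a Bernoulli shift, even a two-sided one.
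\end{abstract}

\end{frontmatter}

%% ====================
\section{Introduction} \label{sec:intro}
%% ====================

Limit theorems for time series usually rest on one of three kinds of assumptions: mixing conditions \citep{rosenblatt1956}, bounds on the physical dependence measure \citep{wu2005}, or summability of cumulants \citep{brillinger2001}. The link between the first two is the subject of \cite{hill2025} and \cite{heinrichs2026}. Given enough moments and fast enough decay, each of them implies the third \citep{bucher2020,wushao2004}.

Much less is known about the way back from cumulants. A cumulant involves a fixed number of observations, whereas mixing concerns the entire past and future, and physical dependence presupposes that the series is a function of independent innovations. For point processes, summable cumulants give mixing in the sense of ergodic theory if the moments determine the law, but need not give ergodicity otherwise \citep[see][]{heinrich2018}. For Gibbs fields, cumulant bounds do imply strong forms of mixing when they hold uniformly over all boundary conditions \citep{dobrushin1987}. The assumptions of time series analysis, however, concern only unconditional cumulants. Conditions of bounded order are known to be insufficient: for each fixed $k$, there are $k$-wise independent processes of zero entropy \citep{flaminio1993}. See \cite{bjorklund2026} for a recent second-order example. To our knowledge, it has remained open whether conditions on the cumulants of \emph{all} orders force a representation by independent innovations, or even positive entropy.

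In the following, we answer these questions for stationary series $X$. The answer depends on the growth of $C_k$, the sum of the absolute cumulants of order $k$:
\begin{equation*}
\begin{array}{lcl}
C_k\le A^k k! & \Rightarrow & X+\text{noise is mixing and weakly physically dependent},\\[2pt]
C_k\le A^k k! & \Rightarrow & X \text{ has completely positive entropy},\\[2pt]
C_k\le A^k k! & \not\Rightarrow & X \text{ is mixing or a function of i.i.d.\ innovations},\\[2pt]
C_k\le \omega_k^k k! & \not\Rightarrow & X \text{ has positive entropy or is constant}.
\end{array}
\end{equation*}
Here, mixing means strong mixing, the noise is sufficiently large and has a density as in Assumption \ref{assump:noise}, and $\omega_k\ge1$ is any sequence tending to infinity. The dividing line $C_k\le A^kk!$ is Assumption 2.6.3 of \cite{brillinger2001}.

The proofs draw on classical ideas. Cluster expansions are a standard tool for cumulants \citep{malyshev1991}, as are the centered moments of \cite{saulis1991}. Our causal representation uses a contraction argument as in \cite{doukhan2008}, and our mixing bound is related to the tensorization of maximal correlations by \cite{peyre2010}. The example behind the third line nests randomly placed blocks, as does the Kolmogorov system of \cite{ornstein1973} that is not Bernoulli. We hide the large blocks from cumulants of low order by iterating the secret sharing scheme of \cite{shamir1979}, and exclude a representation by concentration of measure, in the spirit of \cite{marton1994}.

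%% ====================
\section{Main Results} \label{sec:main}
%% ====================

We begin with the three notions of weak dependence. Let $X=(X_i)_{i\in\Z}$ be real-valued and strictly stationary, with moments of all orders. For $\ell\ge0$ and finite $B\subset\Z$, let $v(B)=(1+\diam B)^\ell$. The \textit{cumulant sums} of $X$ are
\begin{equation*}
C_{k,\ell}=\sum_{t_2,\dots,t_k\in\Z} v(\{0,t_2,\dots,t_k\})\,\big|\cum(X_0,X_{t_2},\dots,X_{t_k})\big|,
\end{equation*}
with $C_{1,\ell}=|\ex X_0|$. We abbreviate $C_k=C_{k,0}$.

A series $Y$ is a \textit{Bernoulli shift} if it has the law of $\big(G((\eps_{i+j})_{j\in\Z})\big)_{i\in\Z}$, for some measurable $G$ and some i.i.d.\ sequence $\eps$. It is a \textit{block factor} if $G$ depends on finitely many coordinates. The representation is \textit{causal} if it has the form $G(\Fc_i)$ with $\Fc_i=(\eps_j)_{j\le i}$. In this case, let $\Fc_i^*$ arise from $\Fc_i$ by replacing $\eps_0$ with an independent copy. The \textit{physical dependence measure} of order $1$ is
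\begin{equation*}
\delta_1(G,k)=\ex\big|G(\Fc_k)-G(\Fc_k^*)\big|.
\end{equation*}
It depends on the choice of the innovations \citep{doukhan2026}. Our negative results exclude every choice.

The \textit{strong mixing coefficients} of a stationary series $Y$ are
\begin{equation*}
\alpha(k)=\sup\big\{|\pr(E\cap E')-\pr(E)\pr(E')| : E\in\sigma(Y_i:i\le0),\ E'\in\sigma(Y_i:i\ge k)\big\}.
\end{equation*}
They never exceed $1/4$, and $Y$ is strongly mixing if they tend to zero. The coefficient $\beta(k)$ is the total variation distance between the joint law of $(Y_i)_{i\le0}$ and $(Y_i)_{i\ge k}$ and the product of their laws.

The \textit{entropy} of a finite-valued stationary series $Z$ is
\[
h(Z)=\lim_{n\to\infty} H(Z_1,\dots,Z_n)/n=\inf_{n} H(Z_1,\dots,Z_n)/n,
\]
where $H$ is Shannon's entropy. It vanishes exactly if $Z_0$ is a function of $(Z_i)_{i<0}$. The series $X$ has \textit{completely positive entropy} if $h(Z)>0$ for every non-constant finite-valued series of the form $Z_i=g((X_{i+j})_{j\in\Z})$. Finally, a \textit{noise} is an i.i.d.\ real sequence $\eta$ that is independent of $X$.

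Two familiar examples indicate what can be expected.

\begin{example}\label{ex:linear}
Let $\eps$ be i.i.d.\ and uniform on $\{0,1\}$, and let $X_i=\sum_{j\ge0}2^{-j-1}\eps_{i-j}$. Then $C_k$ is the absolute value of the $k$-th cumulant of $\eps_0$, so that $C_k\le A^kk!$ for some $A$. The series is not strongly mixing \citep{andrews1984}. Its time reversal is determined by its remote past and therefore has no causal representation. Both series are nevertheless Bernoulli shifts, and both failures rely on reading infinitely many digits of one observation.
\end{example}

\begin{example}
The sequence of steps and colors of a simple random walk in an i.i.d.\ Rademacher scenery on $\Z$ has completely positive entropy, but is not a Bernoulli shift \citep{kalikow1982}. The autocovariances of the colors are the return probabilities of the walk. Hence $C_2=\infty$, and the cumulants detect this failure already at order two.
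\end{example}

By Example \ref{ex:linear}, a positive result requires some smoothing. We use the following conditions.

\begin{assumption}\label{assump:cum}
The series $X$ is strictly stationary and, for some $\ell\ge0$ and $A>0$, it holds that $C_{k,\ell}\le A^kk!$ for all $k\in\N$.
\end{assumption}

\begin{assumption}\label{assump:noise}
The noise $\eta$ satisfies $\ex|\eta_0|<\infty$ and has a positive smooth density $f$ with $|f^{(j)}|\le D^jf$, for some $D>0$ and all $j\in\N$.
\end{assumption}

An example is $f(x)\propto x^{-6}(x-\sin x)^2$. This function is entire, with $|f(z)|\le Ce^{2|\mathrm{Im}\,z|}(1+|z|)^{-4}$ on $\mathbb{C}$ and $f(x)\ge c(1+|x|)^{-4}$ on $\R$. Cauchy's estimate on a circle of radius $j$ gives $|f^{(j)}|\le (C/c)\,e^{2j}(1+j)^4f$ on $\R$.

\begin{theorem}\label{thm:positive}
Let Assumptions \ref{assump:cum} and \ref{assump:noise} hold, let $\sigma\ge400AD$ and define $Y_i=X_i+\sigma\eta_i$.
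\begin{enumerate}
\item[(i)] The series $Y$ is strongly mixing with $\alpha(k)=o(k^{-\ell})$. If $\ell\ge1$, then also $\beta(k)=o(k^{1-\ell})$.
\item[(ii)] The series $Y$ has a causal representation with $\sum_{k\ge1}k^\ell\delta_1(G,k)<\infty$.
\item[(iii)] The series $X$ has completely positive entropy.
\end{enumerate}
\end{theorem}

All three conclusions break down if the constant $A$ is allowed to grow with $k$, however slowly.

\begin{theorem}\label{thm:zero}
Let $m\in\N$, and let $\omega_k\ge1$ tend to infinity. There is a stationary series $X$ of $m$-wise independent Rademacher variables with the following properties.
\begin{enumerate}
\item[(i)] For all $k\in\N$, $C_k\le\omega_k^kk!$, and $\cum(X_{t_1},\dots,X_{t_k})=0$ whenever $\diam\{t_1,\dots,t_k\}>k\omega_k$.
\item[(ii)] The entropy of $X$ is zero.
\item[(iii)] For every noise $\eta$, including $\eta=0$, the series $X+\eta$ is neither strongly mixing nor a Bernoulli shift.
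\end{enumerate}
\end{theorem}

Theorems \ref{thm:positive} and \ref{thm:zero} immediately give the threshold.

\begin{corollary}
Let $\omega_k\ge1$ be non-decreasing, and consider the class of stationary series $X$ with $C_k\le\omega_k^kk!$ for all $k$. Each of the following statements holds if and only if $\sup_k\omega_k<\infty$.
\begin{enumerate}
\item[(i)] For every $X$ in the class, $X+\eta$ is strongly mixing for some noise $\eta$.
\item[(ii)] For every $X$ in the class, $X+\eta$ has a causal representation with summable $\delta_1(G,k)$ for some noise $\eta$.
\item[(iii)] Every $X$ in the class has completely positive entropy.
\end{enumerate}
\end{corollary}

In view of Example \ref{ex:linear} and Theorem \ref{thm:positive}, one might hope that Assumption \ref{assump:cum} makes $X$ itself a two-sided Bernoulli shift, or that small noise suffices. Neither is true.

\begin{theorem}\label{thm:nonbernoulli}
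There is a stationary series $X$, with values in a finite set of integers, that has the following properties.
\begin{enumerate}
\item[(i)] Assumption \ref{assump:cum} holds for every $\ell\ge0$, with $A$ depending on $\ell$. For each $k$, only finitely many terms of the sum $C_k$ are non-zero.
\item[(ii)] For every noise with $\pr(|\eta_0|\ge1/2)\le1/10$, including $\eta=0$, the series $X+\eta$ is not a Bernoulli shift and has $\alpha(k)=1/4$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{remark}
The series in Theorem \ref{thm:zero} has $C_{k,\ell}<\infty$ for all $k$ and $\ell$. Every result that assumes only this summability therefore applies to a binary series that is perfectly predictable from its past.

Assumption \ref{assump:noise} forces the characteristic function of the noise to have compact support. We do not know whether Theorem \ref{thm:positive} holds for Gaussian noise.
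\end{remark}

%% ====================
\section{Auxiliary Results} \label{sec:aux}
%% ====================

We write $X_S=(X_t)_{t\in S}$, $\Lc(\cdot)$ for the law of a random vector, and $\|\mu\|$ for the total variation norm of a signed measure. For a finitely supported multi-index $\nu=(\nu_t)_{t\in\Z}$, let $c_\nu$ be the joint cumulant in which $X_t$ occurs $\nu_t$ times. Counting the tuples with given multiplicities yields
\begin{equation}\label{eq:multi}
C_{k,\ell}=(k-1)!\sum_{|\nu|=k}\nu_0\,v(\supp\nu)\,\frac{|c_\nu|}{\nu!}.
\end{equation}
For a power series $P=\sum_\nu a_\nu\lambda^\nu$, let $\|P\|_r=\sum_\nu|a_\nu|r^{|\nu|}$. This norm is submultiplicative.

A \textit{polymer system} is a countable set of objects $\gamma$, each with a finite non-empty support $S(\gamma)\subset\Z$, together with a symmetric relation $\nsim$, called incompatibility. We require that polymers with intersecting supports are incompatible, and that only finitely many polymers have a given support. Let $|\gamma|=|S(\gamma)|$. For weights $w(\gamma)\in\mathbb{C}$ and finite $\Lambda\subset\Z$, define
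\[
\Xi_\Lambda(w)=\sum_\Gamma\prod_{\gamma\in\Gamma}w(\gamma),
\]
where $\Gamma$ runs through the sets of pairwise compatible polymers supported in $\Lambda$, including the empty set. For a tuple $\vec\gamma=(\gamma_1,\dots,\gamma_n)$ of any length $n\ge1$, put $S(\vec\gamma)=\bigcup_iS(\gamma_i)$ and $w(\vec\gamma)=\prod_iw(\gamma_i)$.

The next result is the criterion of \cite{kotecky1986}, in the form given by Proposition 5.3 and Theorem 5.4 of \cite{friedli2017}.

\begin{proposition}[Cluster expansion]\label{prop:kp}
There are real coefficients $\varphi(\vec\gamma)$, which depend only on the incompatibility graph of $\vec\gamma$ and vanish unless it is connected, with the following property. If $\bar w\ge0$ satisfies $\sum_{\gamma'\nsim\gamma}\bar w(\gamma')e^{|\gamma'|}\le|\gamma|$ for all $\gamma$, then
\begin{equation*}
\sum_{\vec\gamma:\,t\in S(\vec\gamma)}|\varphi(\vec\gamma)|\,\bar w(\vec\gamma)\le\sum_{\gamma:\,t\in S(\gamma)}\bar w(\gamma)e^{|\gamma|},\qquad t\in\Z,
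\end{equation*}
and $\Xi_\Lambda(w)=\exp\big(\sum_{S(\vec\gamma)\subset\Lambda}\varphi(\vec\gamma)w(\vec\gamma)\big)$ whenever $|w|\le\bar w$.
\end{proposition}

We apply it in two directions. The first leads from the structure of a series to its cumulants and is needed for both counterexamples.

\begin{proposition}[Cumulant bound]\label{prop:cum}
Let $X$ be stationary with $|X_0|\le1$. Suppose that there are a polymer system and signed measures $\mu_\gamma$ on $[-1,1]^{S(\gamma)}$ such that, for every finite non-empty $S\subset\Z$,
\begin{equation}\label{eq:rep}
\Lc(X_S)=\sum_\Gamma\bigotimes_{\gamma\in\Gamma}\mu_\gamma,
\end{equation}
where $\Gamma$ runs through the sets of pairwise compatible polymers whose supports partition $S$. Suppose further that, for some $K\ge1$,
\begin{equation}\label{eq:count}
\sum_{\gamma'\nsim\gamma,\ |\gamma'|=s}\|\mu_{\gamma'}\|\le|\gamma|K^s\qquad\text{for all $\gamma$ and $s\in\N$}.
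\end{equation}
Then $C_k\le(4eK)^kk!$ for all $k\in\N$.
\end{proposition}

\begin{proof}
Let $w_\lambda(\gamma)=\int\prod_{t\in S(\gamma)}(e^{\lambda_tx_t}-1)\diff\mu_\gamma(x)$. Expanding the product of the factors $1+(e^{\lambda_tX_t}-1)$ and using \eqref{eq:rep}, we obtain
\[
\ex\exp\Big(\sum_{t\in\Lambda}\lambda_tX_t\Big)=\Xi_\Lambda(w_\lambda).
\]
For $r=1/(4eK)$, the power series $w_\lambda(\gamma)$ has $\|\cdot\|_r$-norm at most $\bar w(\gamma)=\|\mu_\gamma\|(2r)^{|\gamma|}$. By \eqref{eq:count},
\[
\sum_{\gamma'\nsim\gamma}\bar w(\gamma')e^{|\gamma'|}\le|\gamma|\sum_{s\ge1}2^{-s}=|\gamma|.
\]
By \eqref{eq:rep}, every singleton $\{t\}$ supports some polymer. In particular, $\sum_{\gamma':\,t\in S(\gamma')}\bar w(\gamma')e^{|\gamma'|}\le1$.

The series $\sum_{S(\vec\gamma)\subset\Lambda}\varphi(\vec\gamma)w_\lambda(\vec\gamma)$ thus converges in $\|\cdot\|_r$ by Proposition \ref{prop:kp}. It vanishes at $\lambda=0$, so it is the cumulant generating function of $X_\Lambda$. Monomials containing $\lambda_0$ arise only from tuples with $0\in S(\vec\gamma)$. Letting $\Lambda\uparrow\Z$ gives
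\[
\sum_{\nu:\,\nu_0\ge1}\frac{|c_\nu|}{\nu!}r^{|\nu|}\le1,
\]
and the claim follows from \eqref{eq:multi}, since $\nu_0\le k$.
\end{proof}

The second direction leads from the cumulants of $X$ to the densities of $Y$. Let $f_\sigma$ denote the density of $\sigma\eta_0$.

\begin{proposition}[Densities of the noisy series]\label{prop:gibbs}
In the setting of Theorem \ref{thm:positive}, there is a translation invariant family of measurable functions $\Phi_B:\R^B\to\R$, indexed by the finite non-empty sets $B\subset\Z$, with
\begin{equation}\label{eq:small}
\sum_{B\ni0}e^{|B|}v(B)\|\Phi_B\|_\infty\le\frac18,
\end{equation}
such that, for every finite $\Lambda\subset\Z$, the continuous density of $Y_\Lambda$ is
\begin{equation}\label{eq:gibbs}
p_\Lambda(y)=\exp\Big(\sum_{B\subset\Lambda}\Phi_B(y_B)\Big)\prod_{t\in\Lambda}f_\sigma(y_t).
\end{equation}
\end{proposition}

\begin{proof}
Let $r=D/\sigma$ and $P_B=\sum_{\supp\nu=B}c_\nu\lambda^\nu/\nu!$. By \eqref{eq:multi} and $Ar\le1/400$,
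\begin{equation}\label{eq:PB}
\sum_{B\ni0}e^{3|B|}v(B)\|P_B\|_r\le\sum_{B\ni0}v(B)\|P_B\|_{e^3r}\le\sum_{k\ge1}k(e^3Ar)^k\le\frac1{16}.
\end{equation}
Hence the moment series $\prod_{B\subset\Lambda}e^{P_B}$ of $X_\Lambda$ converges absolutely on the polydisc of radius $e^3r$. It follows that $X_0$ has an exponential moment. The characteristic function of $X_\Lambda$ is therefore real analytic, and it equals this series at $\lambda=\mathrm{i}u$ for $u\in[-r,r]^\Lambda$.

We have $|f_\sigma^{(j)}|\le r^jf_\sigma$. The characteristic function of $\sigma\eta_0$ is thus bounded by $(r/|u|)^j$ for every $j$, and vanishes outside $[-r,r]$. Define a linear functional on power series by
\[
\Ec_y[\lambda^\nu]=\prod_t(-1)^{\nu_t}\frac{f_\sigma^{(\nu_t)}(y_t)}{f_\sigma(y_t)}.
\]
It satisfies $|\Ec_y[P]|\le\|P\|_r$ and is multiplicative on series in disjoint sets of variables. Termwise Fourier inversion gives
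\begin{equation*}
p_\Lambda(y)=\Ec_y\Big[\prod_{B\subset\Lambda}\big(1+(e^{P_B}-1)\big)\Big]\prod_{t\in\Lambda}f_\sigma(y_t).
\end{equation*}

As polymers, take the finite non-empty families $\gamma$ of sets $B$ whose intersection graph is connected. The support is the union of the family, and polymers are incompatible if their supports meet. After expanding the product, the first factor above becomes $\Xi_\Lambda(w_y)$, with
\[
w_y(\gamma)=\Ec_y\Big[\prod_{B\in\gamma}(e^{P_B}-1)\Big],\qquad|w_y(\gamma)|\le\prod_{B\in\gamma}2\|P_B\|_r.
\]
Let $u_B=2\|P_B\|_re^{2|B|}v(B)$ and $\bar w(\gamma)=\prod_{B\in\gamma}u_Be^{-|B|}$. Let $T_n$ be the sum of $\prod_{B\in\gamma}u_B$ over the polymers with at most $n$ members and $0\in S(\gamma)$, so that $T_0=0$. Removing a member $B\ni0$ leaves polymers with disjoint supports, each of which meets $B$. By induction and \eqref{eq:PB},
\[
T_{n+1}\le\sum_{B\ni0}u_B(1+T_n)^{|B|}\le\sum_{B\ni0}u_Be^{|B|}\le\frac18.
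\]
Consequently, $\sum_{\gamma:\,t\in S(\gamma)}\bar w(\gamma)e^{|\gamma|}\le1/8$ for every $t$, and Proposition \ref{prop:kp} applies. It gives \eqref{eq:gibbs} with $\Phi_B(y_B)=\sum_{S(\vec\gamma)=B}\varphi(\vec\gamma)w_y(\vec\gamma)$.

The function $B\mapsto e^{|B|}v(B)$ is submultiplicative under unions of intersecting sets. Thus $e^{|B|}v(B)|w_y(\vec\gamma)|\le\bar w(\vec\gamma)$ whenever $S(\vec\gamma)=B$ and $\varphi(\vec\gamma)\ne0$. This yields \eqref{eq:small}.
\end{proof}

We also use two known results. The first follows from Theorem 2.1 of \cite{lwu2006}. The second combines classical theorems of Pinsker, Rokhlin and Sinai \citep[see Chapter 18 of][]{glasner2003}.

\begin{proposition}[Poincar\'e inequality]\label{prop:poincare}
Consider a probability measure on $\R^\Lambda$, with $\Lambda$ finite. Suppose that changing coordinate $j$ changes the conditional law of coordinate $i$, given all others, by at most $b_{ij}$ in total variation distance, where $\sum_{j\ne i}b_{ij}\le1/2$ for all $i$. Then $\var(F)\le2\sum_i\ex[\var_i(F)]$ for bounded measurable $F$, where $\var_i$ is the conditional variance given all coordinates except $i$.
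\end{proposition}

\begin{proposition}[Disjointness]\label{prop:pinsker}
Let $(Y,Z)$ be jointly stationary, with $Z$ finite-valued and $h(Z)=0$. If $Y$ is strongly mixing or a Bernoulli shift, then $Y$ and $Z$ are independent.
\end{proposition}

Both counterexamples use the same random partition of $\Z$. Given $L\in\N$ and $p\in(0,1)$, mark each integer independently with probability $p$. Let $\pi(t)$ be the largest marked integer in $(t-L,t]$, and let $\pi(t)=t$ if there is none. We call $\pi$ an \textit{$(L,p)$-map} and its non-empty fibers \textit{cells}. A cell is either an unmarked singleton or an interval $[a,\min\{a',a+L\})$, where $a<a'$ are consecutive marks. Every value of $\pi$ is a fixed point, and
\begin{equation}\label{eq:fixed}
\pr(\pi(t)=t)=p+(1-p)^L.
\end{equation}

%% ====================
\section{Proof of Theorem \ref{thm:positive}} \label{sec:proof1}
%% ====================

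For $j\ne0$, let $J_j=\sum_{B\supset\{0,j\}}\|\Phi_B\|_\infty$. Then $J_j=J_{-j}$ and, by \eqref{eq:small},
\begin{equation}\label{eq:J}
\sum_{j\ne0}(1+|j|)^\ell J_j\le\frac18,\qquad\tau_k:=\sum_{|j|\ge k}J_j=o(k^{-\ell}).
\end{equation}

\textit{Part (i).} Let $U\subset(-\infty,0]$ and $V\subset[k,\infty)$ be finite. Under \eqref{eq:gibbs}, the conditional density of coordinate $i$ is proportional to $f_\sigma(y_i)\exp(\sum_{i\in B\subset\Lambda}\Phi_B)$. Changing $y_j$ changes the exponent, and hence the conditional law in total variation distance, by at most $2J_{i-j}$. Proposition \ref{prop:poincare} therefore applies to the law of $Y_U$, and to the conditional law $Q_y$ of $Y_V$ given $Y_U=y$.

Let $F$ be a bounded measurable function on $\R^V$, and let $g(y)=\int F\diff Q_y$. Fix $y\in\R^U$ and, for each $i\in U$, a point $y^i$ that differs from $y$ only in coordinate $i$. The density $R_i=\mathrm{d}Q_{y^i}/\mathrm{d}Q_y$ is proportional to $e^{H_i}$, where
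\[
H_i(z)=\sum_{i\in B\subset U\cup V}\big(\Phi_B(y^i,z)-\Phi_B(y,z)\big),\qquad z\in\R^V.
\]
We have $|H_i|\le1/4$. Changing $z_j$ changes $H_i$ by at most $4J_{i-j}$, and thus $R_i$ by at most $4e^{1/2}J_{i-j}\le8J_{i-j}$. Put $\Delta_i=g(y^i)-g(y)=\cov_{Q_y}(F,R_i)$. Proposition \ref{prop:poincare} gives
\[
\var_{Q_y}\Big(\sum_{i\in U}\Delta_iR_i\Big)\le\frac12\sum_{j\in V}\Big(\sum_{i\in U}8J_{i-j}|\Delta_i|\Big)^2\le32\tau_k^2\sum_{i\in U}\Delta_i^2,
\]
because the row and column sums of $(J_{i-j})_{i\in U,j\in V}$ are at most $\tau_k$. Since $\sum_i\Delta_i^2=\cov_{Q_y}(F,\sum_i\Delta_iR_i)$, the Cauchy--Schwarz inequality yields
\[
\sum_{i\in U}\big(g(y^i)-g(y)\big)^2\le32\tau_k^2\var_{Q_y}(F).
\]
Now let $Y_U^i$ arise from $Y_U$ by resampling coordinate $i$ from its conditional law. A second application of Proposition \ref{prop:poincare} shows that
\[
\var\big(g(Y_U)\big)\le\ex\sum_{i\in U}\big(g(Y_U^i)-g(Y_U)\big)^2\le32\tau_k^2\var\big(F(Y_V)\big).
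\]
The correlation between any bounded functions of $Y_U$ and $Y_V$ is thus at most $\sqrt{32}\,\tau_k$. As $U$ and $V$ were arbitrary, $\alpha(k)\le2\tau_k=o(k^{-\ell})$.

For $\ell\ge1$, note that at most $\diam B$ translates of a set $B$ meet both $U$ and $V$, and that none does if $\diam B<k$. By \eqref{eq:gibbs} and \eqref{eq:small},
\[
\Big|\log\frac{p_{U\cup V}}{p_U\,p_V}\Big|\le\sum_{B\ni0,\ \diam B\ge k}\diam(B)\|\Phi_B\|_\infty=o(k^{1-\ell}),
\]
uniformly in $U$ and $V$. This gives the bound on $\beta(k)$.

\medskip
\textit{Part (ii).} Divide $p_{[-n,0]}$ by $p_{[-n,-1]}$ and let $n\to\infty$. By \eqref{eq:small} and martingale convergence, the conditional density of $Y_0$ given $(Y_{-j})_{j\ge1}=y$ is $f_\sigma(x)e^{\psi(x;y)}$, where $\psi=\sum_{\max B=0}\Phi_B$. This is a probability density for every $y$. Moreover, $|\psi|\le1/8$ and
\[
\sup_x|\psi(x;y)-\psi(x;y')|\le\Delta(y,y'):=2\sum_{j\ge1}J_j\one\{y_j\ne y_j'\}.
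\]

We sample from this density by rejection. Let $\eps_0=(\xi_n,U_n)_{n\ge1}$ consist of independent variables, where $\xi_n$ has density $f_\sigma$ and $U_n$ is uniform on $[0,1]$. Let $\Psi(\eps_0;y)$ be the first $\xi_n$ with $U_n\le\frac12e^{\psi(\xi_n;y)}$. Each round is accepted with probability $1/2$, and the output has the required density.

Given $\xi_n$, the decisions in round $n$ for two pasts $y$ and $y'$ differ with probability at most $\Delta(y,y')$. If this happens after $n-1$ joint rejections, one output is $\xi_n$. The other one comes from later rounds and has a density bounded by $e^{1/8}f_\sigma$. Summing over $n$, we obtain
\begin{align}
\pr\big(\Psi(\eps_0;y)\ne\Psi(\eps_0;y')\big)&\le2\Delta(y,y'),\label{eq:contr}\\
\ex\big|\Psi(\eps_0;y)-\Psi(\eps_0;y')\big|&\le5\sigma\,\ex|\eta_0|\,\Delta(y,y').\label{eq:contr1}
\end{align}

Next, enlarge the probability space. Given $Y$, draw innovations $\eps_t$ independently over $t$, from the above law of $\eps_0$ conditioned on $\Psi(\,\cdot\,;Y_{t-1},Y_{t-2},\dots)=Y_t$. Then $(Y,\eps)$ is stationary and $\eps_t$ is independent of $(Y_s,\eps_s)_{s<t}$. In particular, $\eps$ is i.i.d., and
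\[
Y_t=\Psi(\eps_t;Y_{t-1},Y_{t-2},\dots).
\]
Define $Y^0=0$ and $Y_t^{n+1}=\Psi(\eps_t;Y^n_{t-1},Y^n_{t-2},\dots)$. By \eqref{eq:contr} and \eqref{eq:J}, $\pr(Y_0\ne Y_0^n)\le2^{-n}$. Hence $Y_t=G(\Fc_t)$ almost surely, for a measurable $G$. Each $\eps_t$ may be encoded by a single real random variable.

The series $Y_t^*=G(\Fc_t^*)$ coincides with $Y_t$ for $t<0$ and satisfies the same recursion for $t\ge1$. By \eqref{eq:contr}, the probabilities $d_k=\pr(Y_k\ne Y_k^*)$ satisfy $d_k\le4\sum_{j=1}^kJ_jd_{k-j}$ for $k\ge1$. Since $1+k\le(1+j)(1+k-j)$, it follows from \eqref{eq:J} that
\[
\sum_{k=0}^n(1+k)^\ell d_k\le1+\frac12\sum_{k=0}^n(1+k)^\ell d_k,
\]
so these sums are at most $2$. Finally, \eqref{eq:contr1} gives $\delta_1(G,k)\le10\sigma\ex|\eta_0|\sum_{j=1}^kJ_jd_{k-j}$, which is summable against $(1+k)^\ell$.

\medskip
\textit{Part (iii).} Let $Z_i=g((X_{i+j})_j)$ be finite-valued with $h(Z)=0$. By part (i) and Proposition \ref{prop:pinsker}, $Z$ is independent of $Y$. The noise is independent of $(X,Z)$, and its characteristic function does not vanish near the origin. Hence, for $E\in\sigma(Z)$, finite $\Lambda$ and small $u\in\R^\Lambda$,
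\[
\ex\big[e^{\mathrm{i}u\cdot X_\Lambda}\one_E\big]=\pr(E)\,\ex\big[e^{\mathrm{i}u\cdot X_\Lambda}\big].
\]
Both sides are real analytic in $u$, so they agree everywhere. Thus $Z$ is independent of $X$. Being a function of $X$, it is constant.
\qed

%% ====================
\section{Proof of Theorem \ref{thm:zero}} \label{sec:proof2}
%% ====================

Call a series \textit{elementary} if $X_t=g(\xi_{t-R},\dots,\xi_t)\in\{-1,1\}$ for some $R\ge0$, where the $\xi_t$ are i.i.d.\ and uniform on a finite field $\F_q$ of characteristic two. We repeatedly replace the innovations by pseudo-random ones of small entropy. The essential point of the next result is that $A$ does not depend on $m$.

\begin{proposition}[Entropy reduction]\label{prop:reduce}
Let $X$ be elementary and $h_0>0$. There is $A<\infty$ such that, for every $m\in\N$, some elementary series $X'$ has the following properties.
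\begin{enumerate}
\item[(a)] $\Lc(X'_S)=\Lc(X_S)$ whenever $|S|\le m$.
\item[(b)] $h(X')\le h_0$.
\item[(c)] For all $k$, the series $X'$ has $C_k\le A^kk!$, and its cumulants of order $k$ vanish on index sets of diameter greater than $Ak$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\theta\in\{2^{-j}:j\in\N\}$ with $(\theta+e^{-1/\theta})\log q\le h_0/2$. By the Gilbert--Varshamov bound \citep{macwilliams1977}, there is $c>0$ such that, for all large $L$, some subspace of $\F_q^L$ has dimension at most $\theta^2L$ and dual distance greater than $cL$. The latter means that any $\lfloor cL\rfloor$ coordinates of a uniform element of the subspace are independent and uniform.

Let $L>R$ be a large power of two, $p=1/(\theta L)$, and $\pi$ an $(L,p)$-map. Independently of the marks, let $\zeta_a=(\zeta_a(0),\dots,\zeta_a(L-1))$, $a\in\Z$, be independent uniform elements of the subspace. Define
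\[
\xi'_t=\zeta_{\pi(t)}\big(t-\pi(t)\big),\qquad X'_t=g(\xi'_{t-R},\dots,\xi'_t).
\]
The variable $X'_t$ depends only on the marks and vectors indexed by $(t-2L,t]$. All probabilities involved are dyadic, so $X'$ is elementary.

Given the marks, the restrictions of $\xi'$ to different cells are independent, and any $\lfloor cL\rfloor$ values within a cell are independent and uniform. This proves (a) once $cL\ge m(R+1)$.

The series $\xi'$ is determined by the marks, the vectors at the marks, and one element of $\F_q$ for each unmarked singleton cell. With $H(p)$ denoting the entropy of a mark,
\[
h(X')\le h(\xi')\le H(p)+\big(p\theta^2L+(1-p)^L\big)\log q\le H(p)+h_0/2.
\]
This proves (b) for large $L$.

For (c), let $S=\{t_1<\dots<t_s\}$. Say that $S$ \textit{splits at} $j$ if $(X'_{t_1},\dots,X'_{t_j})$ and $(X'_{t_{j+1}},\dots,X'_{t_s})$ are independent. This holds if $t_{j+1}-t_j\ge2L$. Call $t_j$ \textit{heavy} if $[t_j-2L,t_j+2L]$ contains more than $cL/(R+1)$ points of $S$. We claim that $S$ also splits at $j$ if $t_{j+1}-t_j>R$ and $t_j$ is not heavy.

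To see this, let $T=S+\{-R,\dots,0\}$. The two vectors are functions of $\xi'$ on $T^-=T\cap(-\infty,t_j]$ and on $T^+=T\cap(t_j,\infty)$, respectively. Call a cell crowded if it contains more than $cL$ points of $T$. Given the marks, the values of $\xi'_T$ outside the crowded cells are independent and uniform, and independent of the other values. The cell containing $t_j$ is never crowded, because $t_j$ is not heavy. The crowded cells to its left are determined by the marks in $(-\infty,t_j]$, and those to its right by the marks in $(t_j,\infty)$. The conditional law of $\xi'_T$ is therefore the product of a law on $T^-$ and a law on $T^+$, and these two laws depend on disjoint sets of marks. Averaging over the marks proves the claim.

Suppose now that $S$ splits nowhere. Then every gap longer than $R$ is shorter than $2L$ and starts at a heavy point. A maximal set of heavy points with mutual distances greater than $4L$ has at most $s(R+1)/(cL)$ elements. The intervals $[t-4L,t+6L]$ around these elements cover all gaps longer than $R$. Hence
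\begin{equation}\label{eq:diam}
\diam S\le Ms,\qquad M=\lceil R+10(R+1)/c\rceil,
\end{equation}
and $M$ does not depend on $L$. A joint cumulant vanishes if its index set splits, so the second statement in (c) holds for any $A\ge M$.

For $I\subset\{1,\dots,s-1\}$, cut $S$ between $t_j$ and $t_{j+1}$ for all $j\in I$, and let $S/I$ be the set of resulting pieces. Define
\[
\mu_S=\sum_I(-1)^{|I|}\bigotimes_{B\in S/I}\Lc(X'_B).
\]
Then $\|\mu_S\|\le2^s$ and, by inclusion and exclusion, $\Lc(X'_S)=\sum_I\bigotimes_{B\in S/I}\mu_B$. If $S$ splits at $j$, the terms for $I\not\ni j$ and $I\cup\{j\}$ cancel, so $\mu_S=0$. Thus \eqref{eq:rep} holds, where the polymers are the sets satisfying \eqref{eq:diam}, and two polymers are incompatible if their convex hulls meet.

If $\gamma'\nsim\gamma$ and $|\gamma'|=s$, there are at most $M|\gamma|+Ms+1\le3Ms|\gamma|$ choices for $\min\gamma'$, and at most $2^{Ms}$ choices for the rest of $\gamma'$. So \eqref{eq:count} holds with $K=3M2^{M+2}$. Proposition \ref{prop:cum} gives (c) with $A=4eK\ge M$.
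\end{proof}

Let $X^0$ be an i.i.d.\ Rademacher sequence and $m_0=m$. The Taylor coefficients of $\log\cosh$ are bounded by one in absolute value, so $X^0$ satisfies statement (i) of the theorem. Suppose that $X^{n-1}$ is elementary and satisfies (i). Let $A_n$ be the constant of Proposition \ref{prop:reduce} for $X^{n-1}$ and $h_0=1/n$. Choose $m_n>m_{n-1}$ so large that $\omega_k\ge A_n$ for all $k>m_n$, and
\[
H(X^{n-1}_1,\dots,X^{n-1}_{m_n})/m_n\le h(X^{n-1})+1/n.
\]
Let $X^n$ be the series that the proposition provides for $m_n$. It satisfies (i) for $k\le m_n$ by (a), and for $k>m_n$ by (c).

For $|S|\le m_n$, the laws $\Lc(X^j_S)$ coincide for all $j\ge n-1$. They define a stationary series $X$ of $m$-wise independent Rademacher variables, which satisfies (i). For $n\ge2$,
\[
h(X)\le H(X_1,\dots,X_{m_n})/m_n\le\frac1{n-1}+\frac1n,
\]
which proves (ii).

If $X+\eta$ were strongly mixing or a Bernoulli shift, it would be independent of $X$ by Proposition \ref{prop:pinsker}. Then $\eta_0+1$ and $\eta_0-1$ would have the same law, which is impossible. This proves (iii).
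\qed

%% ====================
\section{Proof of Theorem \ref{thm:nonbernoulli}} \label{sec:proof3}
%% ====================

We arrange letters in a random forest with infinitely many levels. Two children of a node reveal nothing about its letter, while six children determine it. The first property keeps the cumulants small. The second allows us to recover the high levels from the lowest one, even after many errors.

\medskip
\textit{Construction.} For $n\ge0$, let $L_n=2^{2^{n+4}}$, so that $L_{n+1}=L_n^2$, and let $p_n=L_n^{-3/4}$. Identify $\{0,\dots,L_n-1\}$ with the field $\F_{L_n}$ by any bijection. The alphabet of level $n$ is $\Sigma_n=\F_{L_{n+1}}^2$. It has $L_n^4$ elements, and we also fix a bijection between $\Sigma_n$ and $\F_{L_n}^4$.

For $n\ge1$, let $\pi_n$ be an $(L_n,p_n)$-map. For $a\in\Z$, let the \textit{key} $(\kappa_{n,a},\kappa'_{n,a})$ be uniform on $\F_{L_n}^2$. All marks and keys are independent. Given letters $Z^n_a\in\Sigma_n$, write $Z_a^n=(z_2,z_3,z_4,z_5)\in\F_{L_n}^4$ and
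\[
Q_{n,a}(x)=\kappa_{n,a}+\kappa'_{n,a}x+z_2x^2+z_3x^3+z_4x^4+z_5x^5.
\]
The letters of level $n-1$ are
\begin{equation}\label{eq:rec}
Z^{n-1}_t=\big(t-a,\ Q_{n,a}(t-a)\big),\qquad a=\pi_n(t).
\end{equation}
We call the node $(n,\pi_n(t))$ the parent of $(n-1,t)$.

For $M\in\N$, take the letters of each level $n\ge M$ to be constant, and define the lower levels by \eqref{eq:rec}. We call this the construction truncated at $M$. By compactness, the joint laws of marks, keys and letters converge weakly along a subsequence as $M\to\infty$. The limit is stationary and satisfies \eqref{eq:rec} for all $n$. In the limit, $Z^n$ is independent of the marks and keys of levels $1,\dots,n$. Let $X_t\in\{1,\dots,L_1^2\}$ be the position of $Z_t^0$ in a fixed enumeration of $\Sigma_0$.

\medskip
\textit{Part (i).} A \textit{diagram} consists of finite sets $S_0\ne\emptyset,S_1,S_2,\ldots\subset\Z$ and maps $\varpi_{n+1}:S_n\to\Z$, such that $0\le t-\varpi_{n+1}(t)<L_{n+1}$ and $S_{n+1}$ is the set of points with at least three preimages under $\varpi_{n+1}$. Its support is $S_0$, and its nodes are the pairs $(n,t)$ with $t\in S_n$. Clearly,
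\begin{equation}\label{eq:thin}
|S_n|\le3^{-n}|S_0|.
\end{equation}
Join two nodes $(n,t)$ and $(n,t')$ if $|t-t'|<L_{n+1}$. Also join $(n,t)$ to $(n+1,\varpi_{n+1}(t))$ if the latter is a node. The polymers are the connected diagrams. Two polymers are incompatible if, at some level $n$, they have nodes at distance less than $L_{n+1}$. Nodes with the same image under $\varpi_{n+1}$ are always joined. Hence, passing to connected components is a bijection between diagrams and finite non-empty sets of pairwise compatible polymers.

For each finite non-empty $S\subset\Z$, exactly one diagram with support $S$ \textit{occurs}, in the sense that $\pi_{n+1}=\varpi_{n+1}$ on $S_n$ for all $n$. The value $\pi_{n+1}(t)$ depends only on the marks of level $n+1$ in $(t-L_{n+1},t]$. The probability that a diagram occurs is therefore the product of the corresponding probabilities for its components.

Choose $M$ with $3^M>|S|$, so that $S_M=\emptyset$. Condition on $Z^M$ and on the marks of levels $1,\dots,M$, and reveal the keys level by level, from the top down. Group the points of $S_{n-1}$ according to their parents. Different groups use independent keys. If the parent is not in $S_n$, the group has at most two members. The second coordinates of their letters are then independent and uniform, whatever the letter of the parent is. If the parent is in $S_n$, the letters of the group have a law that depends only on the letter of the parent and on the diagram. In both cases, the first coordinates are given by the diagram.

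It follows that the conditional law of $X_S$ depends only on the diagram that occurs, and is a product over its components. Let $\mu_\gamma$ be the conditional law of $X_{S(\gamma)}/L_1^2$ given that $\gamma$ occurs, multiplied by the probability of this event. Then $\|\mu_\gamma\|\le1$, and \eqref{eq:rep} holds for $X/L_1^2$.

We next count the polymers with $|\gamma|=s$ that contain a given node. Such a polymer has at most $2s$ nodes. Describe it by a spanning tree rooted at the given node. There are at most $4^{2s}$ rooted plane trees with at most $2s$ vertices, and at most $3^{2s}$ ways to assign a change of level to each edge. For a vertex of level $n$, there are at most $2L_{n+1}$ positions relative to its predecessor, and $L_{n+1}$ values of $\varpi_{n+1}$. By \eqref{eq:thin}, the number of polymers is at most $K_0^s$, where
\[
K_0=144\prod_{n\ge0}\big(2L_{n+1}^2\big)^{3^{-n}}.
\]
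This product is finite, because $\log L_{n+1}=2^n\log L_1$.

If $\gamma'\nsim\gamma$ and $|\gamma'|=s$, then $\gamma'$ has a node of some level $n$ at distance less than $L_{n+1}$ from one of the at most $2|\gamma|$ nodes of $\gamma$. Here $3^n\le s$, so that $L_{n+1}\le L_1^s$. Thus \eqref{eq:count} holds with $K=4L_1K_0$, and Proposition \ref{prop:cum} gives $C_k\le(4eKL_1^2)^kk!$.

Finally, let $M=\lfloor\log_3k\rfloor+1$. The above description of $\Lc(X_S)$ shows that, for $|S|\le k$, this law is the same as in the construction truncated at $M$. There, $X_t$ depends only on the marks and keys in $(t-2L_M,t]$. Cumulants of order $k$ therefore vanish on index sets of diameter greater than $2kL_M$, and $L_M\le L_1^k$. Hence $C_{k,\ell}\le(1+2kL_1^k)^\ell C_k$, which proves (i).

\medskip
\textit{Part (ii).} Let $a_0(t)=t$ and $a_m=\pi_m\circ a_{m-1}$. Then $0\le t-a_m(t)<2L_m$, so each fiber of $a_m$ has at most $2L_m$ points. Define the stationary ergodic sequence
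\[
W_t=\sum_{m\ge1}10L_{m-1}\one\{\pi_m(t)=t\}.
\]
By \eqref{eq:fixed} and $(1-p_m)^{L_m}\le\exp(-L_m^{1/4})\le p_m$,
\[
\ex W_0\le20\sum_{m\ge1}L_m^{-1/4}<\frac1{10}.
\]

For $n\ge2$, let $N=L_n^{5/8}$, and let $t^*$ be the last mark of level $n$ in $(-\infty,-2N]$. Let $E_n$ be the event that
\[
\pi_n(t)=t^*\ \text{ for all }t\in(-2N,2N]\qquad\text{and}\qquad\sum_{-2N<t\le2N}W_t\le N/2.
\]
Since $Np_n\to0$ and $(L_n-4N)p_n\to\infty$, and by the ergodic theorem, $\pr(E_n)\to1$. Since $p_n\to0$, also $\pr(t^*\text{ is even})\to1/2$.

Let $I$ be one of the windows $(-N,0]$ and $(N,2N]$. We claim that
\begin{equation}\label{eq:sep}
\begin{gathered}
\text{two outcomes in $E_n$ with different values of $t^*$ give}\\
\text{words $X_I$ that differ in at least $N/2$ places.}
\end{gathered}
\end{equation}
Say that a node \textit{agrees} if it carries the same letter in both outcomes. By \eqref{eq:rec}, an agreeing node has the same parent in both. If a node has six agreeing children, its two polynomials coincide at six points. They have degree at most five, so the node agrees.

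Let $t\in I$ be such that $(0,t)$ agrees, and follow its ancestors in the first outcome. As $2L_{n-1}\le N$, the points $a_0(t),\dots,a_{n-1}(t)$ lie in $(-2N,2N]$. If all nodes $(m,a_m(t))$ with $m<n$ agreed, then $a_n(t)=t^*$ would be the same in both outcomes. So there is a first level $m\in\{1,\dots,n-1\}$ at which $(m,a_m(t))$ does not agree. The point $a_m(t)$ is fixed by $\pi_m$. The node has at most five agreeing children, and each of them has at most $2L_{m-1}$ descendants of level $0$. The number of agreeing $t\in I$ is therefore at most $\sum_{-2N<a\le2N}W_a\le N/2$. This proves \eqref{eq:sep}.

Let $\hat X_t$ be the element of $\{1,\dots,L_1^2\}$ nearest to $X_t+\eta_t$, with ties broken in a fixed way. By the law of large numbers, $\hat X_I$ and $X_I$ differ in at most $N/8$ places with probability tending to one. Let $F_I(x)$ be the Hamming distance, divided by $N$, from a word $x$ to the set of words $X_I$ that arise on $E_n\cap\{t^*\text{ even}\}$. By \eqref{eq:sep}, with probability tending to one,
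\begin{equation}\label{eq:twovalues}
F_I(\hat X_I)\le\tfrac18\ \text{ if $t^*$ is even},\qquad F_I(\hat X_I)\ge\tfrac38\ \text{ if $t^*$ is odd}.
\end{equation}
For both windows, the event $\{F_I(\hat X_I)\le1/4\}$ thus coincides with $\{t^*\text{ even}\}$ up to probability $o(1)$. Hence $X+\eta$ has $\alpha(N)\to1/4$. As $\alpha$ is non-increasing, $\alpha(k)=1/4$ for all $k$.

Suppose that $X+\eta$ is a Bernoulli shift. Then so is the finite-valued series $\hat X$. On the space of its representation, there is a block factor $\tilde X_t=g(\eps_{t-R},\dots,\eps_{t+R})$, with values in the same set, such that $\pr(\tilde X_0\ne\hat X_0)\le1/16$. In particular,
\[
\ex\big|F_I(\hat X_I)-F_I(\tilde X_I)\big|\le\frac1{16}.
\]
The variable $F_I(\tilde X_I)$ depends on $N+2R$ independent innovations, and each of them changes it by at most $(2R+1)/N$. By the Efron--Stein inequality, its variance tends to zero. Hence
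\[
\inf_{b\in\R}\ex\big|F_I(\hat X_I)-b\big|\le\frac1{16}+o(1).
\]
By \eqref{eq:twovalues}, the left-hand side is at least $1/8-o(1)$. This contradiction completes the proof.
\qed

\end{document}
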